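# Distribution of the output of a deep-layered machine with any fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output distribution of a deep machine of random Boolean functions is known when every node reads all $k$ nodes of the layer below. We determine it when each node reads any number $K$ of them, with local functions of any fixed bias. Throughout the chaotic phase, the wiring affects the limit law only through one eigenvalue of an explicit $k\times k$ matrix, which sets the unit of depth. The law covers the Hamming weight, the probability of collapse and exponentially many entries of the truth table, with exponentially small error at every depth. For unbiased functions there are two thresholds. The crossover depth is exponential in $k$ exactly when $K\ge3$, and it is asymptotic to that of the fully connected machine exactly when $K-2\ln k\to\infty$.

---

A deep network assembles a global function out of local ones, and so favors some global functions before it is trained. Fink [1] found this distribution exactly for a Boolean machine of width $k$ in which each node is a uniformly random function of the whole layer below. The Hamming weight of the output follows a Wright–Fisher chain, and the constant functions take over at a depth close to $2^k\ln3$. The solution relies on each layer being a uniformly random map, which takes a table of $2^k$ bits per node. Here we treat nodes that read any number $K\le k$ of inputs.

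Compositions of uniformly random maps are well understood [2, 3]. For them, the scaling limit conjectured in [1] follows from classical population genetics [4–6]. For $K<k$ the layers form the annealed Kauffman model of Derrida and Pomeau [7], who found the recursion for the distance between two trajectories and its transition to chaos. Finite-size relaxation of this distance was studied in [8, 9]. Golinelli and Derrida [9], allowing thermal noise, calculated the exponential growth rate of the meeting time of two trajectories. They observed numerically that the first meeting among several has the same growth rate. Many trajectories have also been treated at infinite width [10] and near the critical point [11]. To our knowledge, the output distribution at the depths where a sparse machine collapses has not been found.

The obstacle is that, for $K<k$, different inputs share table entries. Their trajectories are dependent even when far apart, and the symmetry that reduces a function to its weight is lost. A merger of two trajectories is a large deviation of entire layers, which might drag other trajectories along. Our main step is a correlation inequality showing that it does not.

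It follows that a single law holds for every fan-in in the chaotic phase (Theorem 1). We then find the asymptotics of the unit of depth (Theorem 2), and the effect of making the output node sparse too (Theorem 3).

## Output distribution

Fix a bias $\theta\in(0,1)$ and let $\sigma=2\theta(1-\theta)\le1/2$. A *random table* is a Boolean function whose entries are independently 1 with probability $\theta$. A *layer* $\Phi:\{0,1\}^k\to\{0,1\}^k$ has $k$ independent nodes. Each picks a uniformly random set $S$ of $K$ parents and applies a random table to them. With independent layers and an independent random table $f$ on all $k$ bits, the output is
$$F_n=f\circ\Phi_n\circ\cdots\circ\Phi_1 .$$
The machine of [1] has $K=k$ and $\theta=1/2$. We write $w$ for Hamming weight. The *state* of an input at depth $n$ is its image under the first $n$ layers. Two inputs *merge* when their states first coincide.

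A node misses a given set of $j$ nodes with probability $a_j=\binom{k-j}{K}/\binom kK$, where $a_j=0$ for all $j>k-K$. It therefore distinguishes two states at distance $j$ with probability $p_j=\sigma(1-a_j)$. The distance $D_n$ between the states of two inputs is a Markov chain absorbed at 0. Away from 0 its transition matrix, from $j$ to $i$, is
$$B_{ij}=\binom ki p_j^{\,i}(1-p_j)^{k-i},\qquad 1\le i,j\le k .$$
Let $\lambda$ be the largest eigenvalue of $\mathbf B$, and set
$$\tau=1/(1-\lambda).$$
For example, take $\theta=1/2$. If $K=k$, then $\mathbf B$ has rank one, $\tau=2^k$, and $\lambda$ is the eigenvalue $\lambda_2$ of [1]. If $k=4$ and $K=3$, then $\tau\approx11.0$ instead of 16.

Let $X_t$ be the Wright–Fisher diffusion on $[0,1]$, with generator $\frac12x(1-x)\,d^2/dx^2$ and $X_0=\theta$. Its law is given explicitly in [4].

**Theorem 1.** *There are $c,C>0$, depending only on $\theta$, with the following property. Let $1/\sigma<K\le k$, let $n\ge0$, and put $t=n/\tau$.*

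*(a) For any $m\le e^{ck}$ inputs $x_1,\dots,x_m$ at mutual distances at least $k/4$,*
$$\sum_{\xi\in\{0,1\}^m}\Big|P\big(F_n(x_i)=\xi_i\text{ for all }i\big)-E\big[X_t^{w(\xi)}(1-X_t)^{m-w(\xi)}\big]\Big|\le Ce^{-ck}.$$

*(b) For every 1-Lipschitz function $\phi$,*
$$\big|E\phi\big(w(F_n)/2^k\big)-E\phi(X_t)\big|\le Ce^{-ck}.$$

*(c) The probability of collapse satisfies*
$$\big|P(F_n\text{ is constant})-P(X_t\in\{0,1\})\big|\le Ce^{-ck}.$$

*If instead $K\le1/\sigma$, then $F_n$ is constant with probability at least $1-2^{-k}$ for all $n\ge Ck^3$.*

The proof occupies the next three sections. Unless stated otherwise, $\sigma K>1$, which forces $K\ge3$. We may assume that $k$ is large. The symbol $\varepsilon$ denotes a bound of the form $Ce^{-ck}$, whose constants depend only on $\theta$ and may change from line to line. It absorbs powers of $k$.

Besides Hoeffding's inequality, we use two standard tools. The first is Harris's inequality [12]: an increasing event and a decreasing event of independent variables are nonpositively correlated.

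The second is Kingman's coalescent [5], in which each pair of blocks of a partition merges at rate 1. Let $M^{(m)}_t$ be its number of blocks when started from $m$ singletons. As $m\to\infty$ this increases to $M_t$, which is finite for $t>0$ and reaches $m$ in mean time $2/m$. The duality $EX_t^m=E\theta^{M_t^{(m)}}$ holds [6]. By inclusion–exclusion, coloring each block 1 with probability $\theta$, independently, gives the word $\xi$ with the probability shown in (a). Letting $m\to\infty$ gives
$$P(X_t\in\{0,1\})=E\big[\theta^{M_t}+(1-\theta)^{M_t}\big].\tag{1}$$

## Spectral structure

Let $g(u)=\sigma(1-(1-u)^K)$. The differences $a_j-a_{j+1}=\binom{k-j-1}{K-1}/\binom kK$ decrease with $j$, and
$$g(j/k)\le p_j\le\sigma Kj/k,\qquad 0\le k(p_{j+1}-p_j)\le g'(j/k).\tag{2}$$
We will also need
$$r(j,l)=\tfrac\sigma2\,(1-a_l+a_j-a_{j+l})\le\sigma ,$$
which decreases in $j$ and increases in $l$.

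**Lemma 1.** *There are $0<\alpha<\beta\le1$, $\kappa>0$ and $0<\delta\le\sigma\alpha^3/8$, taking finitely many values as $K$ varies, such that*

1. *$g(\alpha)\ge\alpha+\kappa$ and $g'(\alpha)\le1-\kappa$;*
2. *$p_j\le\beta-\kappa$ for $j\le\beta k$;*
3. *$r(j,l)\ge(1+\kappa)\delta$ for $j\le\beta k$ and $l\ge\delta k$.*

*Proof.* For all $K$ above a large constant $K_1>2/\sigma$, take $\alpha=\sigma/2$ and $\beta=1$. For $l\ge\delta k$ we have $r(j,l)\ge\frac\sigma2(1-(1-\delta)^{K_1})$, so small $\delta$ and $\kappa$ work.

For each of the remaining $K$, the concave map $g$ has a unique positive fixed point $d$, and $g'(d)<1$. Since $K\ge3$, the function $g'$ is strictly convex. Its mean over $[0,d]$ is $g(d)/d=1$, so
$$g'(0)+g'(d)>2 .$$
Choose $\alpha<d<\beta$ with $g'(\alpha)<1$ and $g'(0)+g'(\beta)>2$. Here $a_j=(1-j/k)^K+O(1/k)$, so in the range of item 3
$$r(j,l)\ge\tfrac12\big[g(\delta)+g(\beta+\delta)-g(\beta)\big]-O(1/k).$$
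Take $\delta$ small, and then $\kappa$ small. ∎

Call a distance *far* if it is at least $\alpha k$, and *near* if it is positive but not far. Let $T$ be the time at which $D_n$ reaches 0, and let $P_j$ refer to $D_0=j$. Put $L_0=k^3$ and $L=k^5$.

**Lemma 2.**

*(a) If $j\ge k/4$, then $P_j(T\le3L)\le\varepsilon$.*

*(b) For all $j$ and all $n\ge L_0$, $P_j(D_n\text{ is near or exceeds }\beta k)\le\varepsilon$.*

*(c) $e^{ck}\le\tau\le(1-\sigma)^{-k}\le2^k$.*

*(d) For all $j$ and all $n\ge L$, $P_j(T=n)\le2/\tau$. For far $j$, $|P_j(T=L+1)-1/\tau|\le\varepsilon/\tau$.*

*Proof.* By concavity, $g(u)\ge(1+\kappa)u$ on $[0,\alpha]$. So for fixed $\eta\in(0,\alpha]$, Hoeffding's inequality shows that a step from $j\ge\eta k$ lands below $\eta k$ with probability at most $\varepsilon$. Taking $\eta=\min(\alpha,1/4)$ gives (a).

Taking $\eta=\alpha$ shows that the far submatrix of $\mathbf B$ has column sums at least $1-\varepsilon$. Every column sum of $\mathbf B$ is at most $1-(1-\sigma)^k$. These two bounds give (c).

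At near distances the drift is at least $\kappa$. By optional stopping, the chain leaves the near set in mean time at most $k/\kappa$, from any start. Repeated use of Markov's inequality shows that it leaves by time $L_0$, except with probability $\varepsilon$. It then stays at 0, or stays far until time $L_0$ except with probability $L_0\varepsilon$.

Next, drive two copies by the same independent uniform variables on $[0,1]$, through $D_{n+1}=\#\{i\le k:U_{n,i}<p_{D_n}\}$. This coupling preserves order. While the lower copy is far, (2) shrinks the expected gap by a factor $1-\kappa$ per step. Hence all far starts give the same law of $D_{L_0}$, up to $\varepsilon$ in total variation. By Lemma 1, the copy started at $\lceil\alpha k\rceil$ stays at most $\beta k$ until time $L_0$, except with probability $\varepsilon$. So $P_j(D_{L_0}>\beta k)\le\varepsilon$ for far $j$, and by monotonicity for all $j$. This proves (b) for $n=L_0$, and the Markov property extends it to larger $n$.

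For (d), let $\nu$ be the Perron eigenvector of $\mathbf B$, normalized to sum to 1. Then $P_\nu(D_n=i)=\lambda^n\nu_i$ for $i\ge1$, and $P_\nu(T=n)=\lambda^{n-1}/\tau$. By (b) and (c), $\nu$ gives the near set mass at most $\varepsilon$. So from any far start, the law of $D_{L_0}$ is within $\varepsilon$ of $\nu$.

Let $H_n=\max_jP_j(T=n)$, which is nonincreasing for $n\ge1$. For far $j$,
$$\big|P_j(T=n+L_0)-\lambda^{n-1}/\tau\big|\le\varepsilon H_n .\tag{3}$$
Together with (b), this gives $H_{n+2L_0}\le1/\tau+\varepsilon H_n$. Iterating $k$ times and using $\tau\le2^k$ gives $H_n\le2/\tau$ for $n>2k^4$. Substituting this into (3) completes (d). ∎

## Isolated mergers

We now show that two mergers rarely occur close together. An exponentially small bound is not enough, because the probability must be small compared with $1/\tau$.

**Lemma 3.** *Let $\{x,y\}$ and $\{u,v\}$ be pairs of inputs, possibly overlapping, and let $n\ge2L$. Let $\mathcal A$ be the event that their states at depth $n$ form two different two-element sets, and that both pairs have merged by depth $n+L+1$. Then $P(\mathcal A)\le\varepsilon/\tau$.*

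*Proof.* Let $D$ and $T$ refer to the pair $x,y$. Call a node a *witness* if $x$ and $y$ agree there while $u$ and $v$ disagree.

Write $x_S$ for the state of $x$ restricted to the parents of a node. Suppose that $u_S\ne v_S$ and $\{u_S,v_S\}\ne\{x_S,y_S\}$. Over its random table, the node is then a witness with probability
$$\begin{cases}\sigma&\text{if }x_S=y_S,\\ \sigma/2&\text{if }x_S\ne y_S\text{ and the two sets overlap},\\ \sigma(1-\sigma)\ge\sigma/2&\text{otherwise.}\end{cases}\tag{4}$$

Put $s=n-L$. Call the configuration at depth $s$ *good* if $D_s\le\beta k$ and there are at least $\delta k$ witnesses.

*Configurations that are not good.* On $\mathcal A$, the pairs also form different two-element sets at depth $s-1$. By Lemma 2(b), except with probability $\varepsilon$, none of the six distances at that depth is near. In that case one of $u,v$, say $u$, is far from each of $x,y,v$.

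A node of the next layer then has $u_S\notin\{x_S,y_S,v_S\}$ with probability at least $\alpha^3/2$, as we see by using one parent for each of the three requirements. By (4), it is a witness with probability at least $\sigma\alpha^3/4\ge2\delta$. So by Hoeffding's inequality and Lemma 2(b), the probability that the pairs form different two-element sets at depth $s-1$ and depth $s$ is not good is at most $\varepsilon$.

Given any configuration at depth $s$, Lemma 2(d) bounds the probability of $n<T\le n+L+1$ by $2(L+1)/\tau$. These configurations therefore contribute at most $\varepsilon/\tau$.

*Good configurations.* Condition on a good configuration and mark its witnesses. In each later layer, consider the witnesses that have a marked parent. A marked parent guarantees the hypothesis of (4). Mark these witnesses, discarding some independently so that in the third case of (4) the probability of being marked is exactly $\sigma/2$.

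Let $J_i$ be the number of marked nodes at depth $i$. Given the past, with $D_i=j$ and $J_i=l$, a node has a marked parent with probability $1-a_l$. It has a marked parent and $x_S=y_S$ with probability $a_j-a_{j+l}$. So each node independently distinguishes $x$ from $y$ with probability $p_j$, or is marked with probability $r(j,l)$, and never both.

Since $p_j+r(j,l)\le1$, the chain $(D,J)$ can be realized from independent uniform variables as
$$D_{i+1}=\#\{b\le k:U_{i,b}<p_{D_i}\},\qquad J_{i+1}=\#\{b\le k:U_{i,b}>1-r(D_i,J_i)\}.$$
By induction and the monotonicity of $p$ and $r$, every $D_i$ is a decreasing function of the uniform variables and every $J_i$ is an increasing function. At $i=n+L+1$, Harris's inequality gives
$$P(D_i=0,\ J_i=0)\le P(D_i=0)\,P(J_i=0).\tag{5}$$

If both pairs have merged, the event on the left occurs. By Lemma 1 and Hoeffding's inequality, each step preserves the conditions $D\le\beta k$ and $J\ge\delta k$ except with probability $\varepsilon$. So the last factor in (5) is at most $(2L+1)\varepsilon$. Averaging over good configurations with $D_s>0$ bounds their contribution by $\varepsilon P(s<T\le s+2L+1)$. Since $s\ge L$, this is at most $\varepsilon/\tau$ by Lemma 2(d). ∎

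Given $m$ inputs, let $\Pi_n$ be their partition according to state at depth $n$, and let $\mu_n$ be its law. Let $Q$ be the generator of Kingman's coalescent.

**Lemma 4.** *For any $m$ inputs and all $n\ge3L$,*
$$\big\|\mu_n-\mu_{3L}\,e^{(n-3L)Q/\tau}\big\|_1\le m^6\varepsilon .$$

*Proof.* Let $\pi=\Pi_{n-L}$. For a pair $b$ of blocks of $\pi$, let $\pi^b$ be the result of joining them, and let $I_b$ indicate that they merge exactly at depth $n+1$. For a function $|\phi|\le1$,
$$\phi(\Pi_{n+1})-\phi(\Pi_n)=\sum_bI_b\,[\phi(\pi^b)-\phi(\pi)],$$
unless two different pairs of blocks of $\pi$ have merged by depth $n+1$. By Lemma 3, that exception has probability at most $m^4\varepsilon/\tau$. Both sides are $O(m^2)$.

Condition on the states at depth $n-L$. By Lemma 2(d), the mean of $I_b$ is within $\varepsilon/\tau$ of $1/\tau$ for a far pair, and within $1/\tau$ of it for a near pair. The expected number of near pairs is at most $m^2\varepsilon$. Hence
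$$\|\mu_{n+1}-\mu_n-\mu_{n-L}Q/\tau\|_1\le m^6\varepsilon/\tau .$$
We also have $P(\Pi_{n-L}\ne\Pi_n)\le m^2L/\tau$, $\|Q\|\le m^2$ and $\|e^{Q/\tau}-I-Q/\tau\|\le m^4/\tau^2$. Therefore
$$\|\mu_{n+1}-\mu_ne^{Q/\tau}\|_1\le m^6\varepsilon/\tau .$$

Since $e^{Q/\tau}$ is a contraction, summing proves the claim for $n-3L\le\lceil k\tau\rceil$. At the end of that range the coalescent has one block except with probability $me^{-k}$. This partition is absorbing for both processes, so the bound persists. ∎

*Proof of Theorem 1(a) and (b).* Take inputs at mutual distances at least $k/4$. By Lemma 2(a), none merge by depth $3L$, except with probability $m^2\varepsilon$. The same holds for the coalescent up to time $3L/\tau$. So for every $n\ge0$, $\mu_n$ is within $m^6\varepsilon$ of the law of the coalescent at time $t$, started from singletons. The table $f$ colors the blocks independently, which gives (a) when $c$ is small.

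For (b), choose $m=\lfloor e^{ck}\rfloor$ inputs independently and uniformly. Their distances are all at least $k/4$, except with probability $m^2e^{-k/8}$. The fraction of them on which $F_n=1$ is within $m^{-1/2}$ of $w(F_n)/2^k$ in mean. Likewise, the average of $m$ conditionally independent bits of bias $X_t$ is within $m^{-1/2}$ of $X_t$ in mean. Now apply (a) and decrease $c$. ∎

## Finite-depth crossover

A sample cannot certify that $F_n$ is constant, so we must follow all $2^k$ inputs. Let $N_n$ be the number of distinct states they occupy at depth $n$.

*Proof of Theorem 1(c).* Take $m=\lceil e^{c'k}\rceil$, with $c'>0$ so small that $m^2L\le\tau$ and the errors above are exponentially small. Call $3L+\lceil4\tau/m^2\rceil\le8\tau/m^2$ consecutive layers a *round*. By Lemma 4, any $m$ distinct states undergo a merger within a round with probability at least $1/2$.

If there are $N\ge m$ states, form $\lfloor N/m\rfloor$ disjoint groups of size $m$. A round then removes at least $N/(4m)$ states on average. So the mean of $N\,\mathbf 1\{N\ge m\}$ shrinks by a factor $1-1/(4m)$ per round. After $8mk$ rounds, at a depth $n_0$, we have
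$$P(N_{n_0}\ge m)\le2^ke^{-2k},\qquad n_0\le64k\tau/m\le\varepsilon\tau .\tag{6}$$

We claim that, for every nonincreasing $\psi:\mathbb N\cup\{\infty\}\to[0,1]$,
$$E\psi(M_{(t-\varepsilon)_+})-\varepsilon\le E\psi(N_n)\le E\psi(M_{t+\varepsilon})+\varepsilon .\tag{7}$$
For the lower bound, apply Lemma 4 to the states that survive at depth $n_0$. If $n<n_0+3L$ the bound is trivial, since $M_0=\infty$. For the upper bound, following only $m$ well-separated inputs gives $E\psi(N_n)\le E\psi(M_t^{(m)})+\varepsilon$. The coalescent started from infinity has at most $m$ blocks by time $m^{-1/2}$, except with probability $2m^{-1/2}$. This proves (7).

Now take $\psi(N)=\theta^N+(1-\theta)^N$, so that $E\psi(N_n)$ is the probability that $F_n$ is constant. For $t>0$,
$$\frac d{dt}E\psi(M_t)=E\Big[\binom{M_t}2\big(\psi(M_t-1)-\psi(M_t)\big)\Big]$$
is bounded, continuous and positive. With (1) and (7), this proves (c). ∎

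*Proof of the last statement of Theorem 1.* Let $\sigma K\le1$ and $j\ge1$. By (2), a step from $j$ has mean at most $j$. Its variance is at least $kp_1/2\ge\sigma/2$. So $D_n(2k-D_n)$ drops on average by at least $\sigma/2$ per step until absorption, and $E_jT\le2k^2/\sigma$. Hence $P_j(T>2k\lceil4k^2/\sigma\rceil)\le4^{-k}$. Compare each input with a fixed one and take a union bound. ∎

As in [1], let the crossover depth $n_c$ be the first depth at which true and false together carry half the probability. For $\sigma K>1$, part (c) and the positive derivative above give
$$n_c=\big(t_*+O(e^{-ck})\big)\,\tau,\qquad\text{where }P(0<X_{t_*}<1)=\tfrac12 .\tag{8}$$
For $\theta=1/2$, Kimura's series [4] reads
$$P(0<X_t<1)=\tfrac32e^{-t}-\tfrac78e^{-6t}+\tfrac{11}{16}e^{-15t}-\cdots,$$
so $t_*\approx1.0962$ for every $K\ge3$. Keeping only the first term gives the estimate $\ln3\approx1.0986$ of [1].

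## Comparison with the fully connected machine

We next ask how much wiring is needed for the output to survive as long as it does at $K=k$. Let $\omega=\sigma/(1-\sigma)\le1$.

**Theorem 2.** *If $K\to\infty$ with $K\le k$, at any rate, then*
$$\ln\tau=-k\ln(1-\sigma)-(1+o(1))\,\omega ke^{-\sigma K}+o(1).$$
*In particular, if $\theta=1/2$ and $K-2\ln k\to s\in[-\infty,\infty]$, then*
$$n_c/2^k\to t_*\exp(-e^{-s/2}).$$

*Proof.* Each $p_j$ increases with $K$. By the monotone coupling, so do $T$ and $\lambda=\lim_nP_k(T>n)^{1/n}$. Since $\tau\le(1-\sigma)^{-k}$, it suffices to prove the first formula for $K\le(2/\sigma)\ln k$. The second then follows from (8), with bounded $K$ covered by monotonicity and the last statement of Theorem 1.

Put $\rho=(1-\sigma)^{-k}/\tau$, $z=\omega e^{-\sigma K}$, $b_i=\binom ki\omega^i$ and $\ell=\lfloor k/K^3\rfloor$. We must show that $\ln\rho=(1+o(1))kz+o(1)$. We use the identity
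$$P_j(D_1=i)=(1-\sigma)^k\,b_i\,(1-a_j)^i(1+\omega a_j)^{k-i},\tag{9}$$
and, for any fixed $c>0$, the bound
$$\sum_{i>\ell}\binom kie^{-cKi}\le\sum_{i\ge1}(eK^3e^{-cK})^i=o(1).\tag{10}$$

*Lower bound.* We have $1/\tau\ge P_\nu(T=2)$. With probability $1-o(1)$ the start $j$ is far, and then $a_j=o(1)$. From $1\le i\le\ell$, the chain is absorbed in one step with probability $(1-p_i)^k\ge e^{-(\sigma K+1/K)i}$, by (2). Also, $D_1>\ell$ with probability $1-o(1)$, and absorption from there has probability at least $(1-\sigma)^k$. By (9) and (10), for some $y=(1-o(1))z$,
$$\rho\ge(1-o(1))\Big[1+\sum_{i=1}^{\ell}\binom kiy^i\Big]=(1-o(1))(1+y)^k .$$

*Upper bound.* Fix $\gamma$ with $1-e^{-\sigma}<\gamma<\sigma$. For $j\ge\gamma k$ we have $a_j\le(1-\gamma)^K=o(z)$. Let $h(i)=P_i(T\le L)$. Split $P_k(T=L+1)$ according to the last visit to $[\gamma k,k]$. Lemma 2(d) and (9) give
$$\rho\le(1+o(1))\,e^{o(kz)}\sum_{0\le i<\gamma k}b_i\,h(i).\tag{11}$$

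Suppose that $0<\zeta<1$ and $E_j\zeta^{D_1}\le\zeta^j$ for all $j\le l$. By monotonicity, $E_j\zeta^{D_1}\le\zeta^j+\zeta^l$ for all $j$, and so
$$h(i)\le\zeta^i+L\zeta^l .$$
Now $E_j\zeta^{D_1}\le e^{-(1-\zeta)kp_j}$ and $kp_j\ge\sigma Kj(1-Kj/(2k))$. So the supposition holds for both
$$(l,\zeta)=(\ell,\ e^{-\sigma K+1/K})\qquad\text{and}\qquad(l,\zeta)=(\lfloor k/K\rfloor,\ e^{-\sigma K/4}).$$

We split the sum in (11) into three ranges, recalling that $K=O(\ln k)$.

- For $i\le\ell$, the first choice gives at most $(1+ze^{1/K})^k+L\exp\big(O(kK^{-3}\ln K)-\sigma k/(2K^2)\big)$. The second term is $o(1)$.
- For $\ell<i\le k/\sqrt K$, the second choice and (10) give at most $o(1)+Le^{o(k)-\sigma k/5}=o(1)$.
- For $i>k/\sqrt K$, absorption requires a step from some $j>k/\sqrt K$ into $[0,k/\sqrt K]$. There $a_j\le e^{-\sqrt K}$, so (9) gives $h(i)\le(1-\sigma)^ke^{o(k)}$. By Hoeffding's inequality, $(1-\sigma)^k\sum_{i<\gamma k}b_i\le e^{-2(\sigma-\gamma)^2k}$. This range also gives $o(1)$.

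Thus $\rho\le(1+o(1))e^{(1+o(1))kz}$. ∎

So far the output node has read the whole last layer. Suppose now that it too has $K$ parents. Let $G_R$ be the function computed by a complete $K$-ary tree of random tables of depth $R$. Let $\Theta_R$ be its mean over independent leaves of bias $\theta$. The mean of a tree is multilinear in the biases of its leaves, so $\Theta_R$ is a bounded martingale as levels are added at the leaves. Call its limit $\Theta$.

**Theorem 3.** *Fix $K>1/\sigma$, and give every node, including the output node, $K$ parents. Let $k\to\infty$ with $n/\tau\to t\in(0,\infty)$. Then the differences in Theorem 1(a), for fixed $m$, and in (b) and (c) tend to zero, provided the diffusion starts from $X_0=\Theta$.*

*Proof.* Feed $m\ge2$ pairwise far states through $m+R$ layers. We claim that their values at a given node converge in law to $m$ conditionally independent bits of bias $\Theta$. The limit is $k\to\infty$ followed by $R\to\infty$, uniformly in the states. For $m=1$ the claim is immediate.

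Up to an error $O(1/k)$, the ancestors of the node form a tree whose leaves are independent uniform coordinates. Each node of the tree carries a word of $m$ bits. At level 1 above the leaves, any two bits take any prescribed values with probability bounded below. Suppose this holds for any $s\ge2$ bits at some level. Then it holds for any $s+1$ bits at the next. Indeed, three parents can each match the prescription on all but one bit, a different bit for each, and the table can take their majority. (This device is due to Baker and Pixley [13].) So at level $m-1$ every word has probability bounded below.

Fix $i$. With a probability $q$ bounded below, the first parent of a node at level $m$ carries the word whose only 1 is in place $i$. State $i$ then uses a table entry that no other state uses. Let $\mathcal G$ consist of all the randomness except these private entries. Let $Z^1,\dots,Z^m$ be the values of the states across level $m$, and put $Y=E[G_R(Z^i)\mid\mathcal G]$.

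Resampling the private entries changes each coordinate of $Z^i$ independently with probability $q\sigma$. It therefore changes $G_R(Z^i)$ with probability $g^{\circ R}(q\sigma)$, the $R$th iterate of $g$. Hence $EY^2=\theta-\frac12g^{\circ R}(q\sigma)$. The coordinates of $Z^i$ are independent with bias $\theta$, so $E[Y\mid G_R]=\Theta_R$. Resampling all of them gives $E\Theta_R^2=\theta-\frac12g^{\circ R}(\sigma)$. Therefore
$$E(Y-\Theta_R)^2=\tfrac12\big[g^{\circ R}(\sigma)-g^{\circ R}(q\sigma)\big]\to0,$$
because both iterates tend to the fixed point $d$.

Both $\Theta_R$ and the other outputs $G_R(Z^j)$ are determined by $\mathcal G$. So in the expectation of a product of distinct outputs, we may replace the factors by $\Theta_R$ one at a time, as in Mossel's smoothing argument [14]. This proves the claim.

Now look a bounded number of layers below the output. By Lemma 4, the partition of $m$ well-separated inputs there converges to the coalescent at time $t$. By (7), the total number of states converges in law to the finite variable $M_t$. The same holds $L$ layers earlier, so by Lemma 2(b) the surviving states are pairwise far with probability tending to 1. By the claim, the remaining layers color them, in the limit, independently with bias $\Theta$. Duality gives (a) and (c), and (b) follows from (a) by sampling as before. ∎

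## Discussion

The rise and collapse of structure found in [1] does not need large nodes. For unbiased functions, three parents per hidden node give the same limit law and the same crossover constant $t_*$. About $2\ln k$ parents, and hence tables of polynomial size, give the same time scale as well. Lemma 4 also sharpens the observation of [9] in the noiseless model: the first meeting among a fixed number $m$ of well-separated trajectories is asymptotically exponential with scale $\tau/\binom m2$.

Unlike the formula of [1] for $K=k$, our law is asymptotic, and part (a) cannot extend to the whole truth table. Suppose that $K=o(k)$ and $n=\lfloor\tau\rfloor$. By (6), except with probability $\varepsilon$, $F_n$ is specified by its first $n_0$ layers and its values on the few surviving states. This takes at most $2^{(1-c)k}$ bits. Yet by Theorem 1(b), with probability bounded below, $F_n$ lies in a weight class whose typical member needs of order $2^k$ bits. So a sparse machine imitates the fully connected one on exponentially many random inputs, while its outputs have exponentially shorter descriptions.

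The largest sample for which this imitation holds remains open. So does the output distribution in the critical window, where $\theta$ varies with $k$ and $\sigma K\to1$.
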